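# A Predictor–Corrector Method for General Regularized Nonconvex Variational Inequalities with a Minty Point

Claude

*Autonomous unpublished manuscript*

**Abstract** We study general regularized nonconvex variational inequalities on a uniformly $r$-prox-regular subset of a real Hilbert space, for a continuous operator $T$ and a homeomorphism $g$. In place of monotonicity, we assume only that a Minty point of radius $s\le r$ exists. Under this assumption, a new predictor–corrector method converges strongly to a solution from every initial point. This improves the finite dimensional theorem of Ansari and Balooee, whose hypotheses, when they hold for every initial point, imply ours. For $g=I$ in infinite dimensions, we determine asymptotically, with the exact constant, how many values of $T$ a deterministic method needs in the worst case. The new method attains this number. For $s>r$, no dimension-free bound exists.

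**Keywords** General regularized nonconvex variational inequalities · Prox-regularity · Minty point · Predictor–corrector method · Strong convergence · Complexity

## 1 Introduction

Uniformly prox-regular sets [2–4] need not be convex, but the projection onto such a set is well behaved in a tube of fixed width $r$. This has allowed projection methods for variational inequalities to be carried over to nonconvex constraints, beginning with work such as [5].

Ansari and Balooee [1] introduced the general regularized nonconvex variational inequality (GRNVI) and a predictor–corrector method for it. They proved convergence in finite dimensions under a partially relaxed monotonicity assumption. That assumption implies strong monotonicity, with a modulus that depends on the iterates. Their later papers [6, 7] treat mixed and set-valued problems, and [6] also uses pseudomonotonicity. For minimization over prox-regular sets, Balashov [9] and Balashov, Polyak and Tremba [10] obtain linear rates when the gradient is Lipschitz and strong convexity, an error bound or a curvature condition holds. The idea of comparing the curvature of level sets with that of the constraint goes back to Vial [8].

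On convex sets, monotonicity can be replaced by the existence of a solution of the Minty problem [11–13]. Those methods separate the iterate from the Minty solutions by a hyperplane and rely on the convexity of the feasible set. We know of no corresponding theorem for prox-regular sets.

This paper proves one. We call $u^*$ an $s$-Minty point if each value of $T$ places $g(u^*)$ in a certain ball of radius $s$ (Definition 3.1). The results are as follows.

- If $T$ is continuous, $g$ is a homeomorphism and an $s$-Minty point exists with $s\le r$, then a new predictor–corrector method converges strongly to a solution in every Hilbert space (Theorem 4.1). It needs no monotonicity, Lipschitz constant, stepsize or line search.
- For $g=I$ in infinite dimensions, its worst-case complexity is asymptotically optimal among deterministic methods, including the constant (Theorem 4.2).
- The restriction $s\le r$ is sharp (Theorem 4.3).

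The linear rates of [9, 10] hold under stronger regularity assumptions and are not superseded by these results.

Several tools are borrowed. Enclosing a solution in shrinking balls and averaging quadratic models come from Bubeck, Lee and Singh [14] and Drusvyatskiy, Fazel and Roy [15], who treat strongly convex minimization. Retaining old cuts to obtain a Cauchy sequence is the idea of the shrinking projection method [16]. The lower bounds use resisting oracles in the sense of [17]. The new ingredient is a ball that combines the Minty inequality with the normal vector supplied by the projection. It yields progress although the feasible set is nonconvex and $T$ has no prescribed modulus of continuity.

## 2 Preliminaries and Basic Facts

Let $\mathcal H$ be a real Hilbert space and $K\subseteq\mathcal H$ a nonempty closed set. We write $d_K$ for the distance to $K$, $P_K$ for the metric projection, and $B(x,R)$ for a closed ball. We use the convention $1/0=+\infty$.

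**Definition 2.1** The *proximal normal cone* $N(p)$ at $p\in K$ consists of all $\xi\in\mathcal H$ such that $p\in P_K(p+\lambda\xi)$ for some $\lambda>0$.

**Lemma 2.1** [2, Proposition 1.1.5] *A vector $\xi$ lies in $N(p)$ if and only if, for some $\alpha>0$, we have $\langle \xi,y-p\rangle\le\alpha\|y-p\|^2$ for all $y\in K$.*

**Definition 2.2** [3, 4] Let $0<r<\infty$. The set $K$ is *uniformly $r$-prox-regular* if
$$\langle \xi,y-p\rangle\le\frac{\|\xi\|}{2r}\|y-p\|^2,\qquad p,y\in K,\ \xi\in N(p).\tag{1}$$

**Proposition 2.1** [3, 4] *If $K$ is uniformly $r$-prox-regular, then $P_K(x)$ consists of exactly one point whenever $d_K(x)<r$, and $P_K$ is continuous on the set of these $x$.*

From now on, $K$ is uniformly $r$-prox-regular. Closed convex sets have this property for every $r$. The unit sphere has it for $r=1$, and there $N(p)=\mathbb Rp$.

## 3 Formulations and Basic Comments

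Let $T:K\to\mathcal H$, and let $g:K\to K$ be a bijection. The GRNVI of [1] asks for $u\in K$ such that
$$\langle Tu,g(v)-g(u)\rangle+\frac{\|Tu\|}{2r}\|g(v)-g(u)\|^2\ge0,\qquad \forall v\in K.\tag{2}$$
By (1) and Lemma 2.1, this means that $-Tu\in N(g(u))$. We measure the failure of this inclusion by
$$\operatorname{res}(u):=\operatorname{dist}\Big(-\frac{Tu}{\|Tu\|},\,N(g(u))\Big),$$
with $\operatorname{res}(u):=0$ if $Tu=0$.

The method of [1] passes from $u_n$ to $w_n$, $y_n$ and $u_{n+1}$ by three steps of the following form: given $u$, find $w\in K$ with
$$\langle\rho Tu+g(w)-g(u),g(v)-g(w)\rangle+\frac{\rho\|Tu\|}{2r}\|g(v)-g(w)\|^2\ge0,\qquad\forall v\in K.\tag{3}$$
Its convergence theorem is stated there as follows.

**Theorem 3.1** [1, Lemma 4.3 and Theorem 4.1] *Let $\dim\mathcal H<\infty$, let $T$ and $g$ be continuous, and let $\bar u$ solve (2). Suppose that*
$$\beta:=\|T\bar u\|+\sup_n\max\{\|Tu_n\|,\|Tw_n\|,\|Ty_n\|\}$$
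*is finite and positive and that, for some $\alpha>0$ and all $u,v,w\in K$,*
$$\langle Tu-Tv,g(w)-g(v)\rangle\ge-\alpha\|g(u)-g(w)\|^2+\frac{\beta}{2r}\|g(w)-g(v)\|^2.\tag{4}$$
*If $0<\rho<1/(2\alpha)$, then $\{u_n\}$ converges to a solution of (2).*

We replace (4) by a condition at a single point.

**Definition 3.1** Let $s>0$. A point $u^*\in K$ is an *$s$-Minty point* if
$$\langle Tu,g(u)-g(u^*)\rangle\ge\frac{\|Tu\|}{2s}\|g(u)-g(u^*)\|^2,\qquad\forall u\in K.\tag{5}$$

For $Tu\ne0$, inequality (5) says that
$$g(u^*)\in B\big(g(u)-sTu/\|Tu\|,\ s\big).$$
The condition becomes weaker as $s$ grows. For $s=r$, it is obtained by writing (2) at $u^*$ and evaluating $T$ at the test point instead, with the sign of the quadratic term reversed. Like (2), and unlike (4), it is unaffected when $T$ is multiplied by a positive function.

The number $\beta$ in Theorem 3.1 depends on $u_0$. To get convergence from an arbitrary initial point, one needs the hypotheses of that theorem for each $u_0$. In that case they imply ours.

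**Proposition 3.1** *Suppose that the hypotheses of Theorem 3.1 hold for every $u_0\in K$, where $\bar u$, $\alpha$ and $\rho$ may depend on $u_0$. Then $K$ is compact, $g$ is a homeomorphism, and an $r$-Minty point exists.*

*Proof* Given $u\in K$, let $\beta(u)$ be the constant belonging to $u_0=u$. Taking $w=u$ in (4) gives
$$\langle Tu-Tv,g(u)-g(v)\rangle\ge\frac{\beta(u)}{2r}\|g(u)-g(v)\|^2,\qquad\forall v\in K.\tag{6}$$
If $\|Tv\|\le\|Tu\|$, then $\|Tu-Tv\|\le2\beta(u)$, and (6) yields $\|g(u)-g(v)\|\le4r$. Hence $K=g(K)$ is bounded. It is therefore compact, and $g$ is a homeomorphism.

The solution set is nonempty and closed, so it contains a point $u^*$ at which $\|T\cdot\|$ is smallest. Then $\beta(u)\ge\|Tu^*\|+\|Tu\|$ for every $u$. Put $v=u^*$ in (6), and add inequality (2) for the solution $u^*$ and the test point $u$. The result is (5) with $s=r$. □

The next example shows that the converse is far from true.

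**Example 3.1** Let $K$ be the unit sphere, $\dim\mathcal H\ge2$, $r=1$, $g=I$ and $z\in K$. Let $\varphi,\psi:K\to[0,\infty[$ and $W:K\to\mathcal H$ be continuous. Assume that $W(u)$ is orthogonal to $u$ and $z$, and that $\|W(u)\|^2\le\varphi(u)\psi(u)\|u+z\|^2$. Put
$$Tu=\varphi(u)u-\psi(u)z+W(u).$$
Then $\|Tu\|\le\varphi(u)+\psi(u)$ and
$$\langle Tu,u-z\rangle=\tfrac12\big(\varphi(u)+\psi(u)\big)\|u-z\|^2,$$
so $z$ is a $1$-Minty point. Every zero of $\psi$ solves (2).

For instance, let $\varphi=1$, $W=0$, $\psi(z)=3$, and $\psi(v)=0$ for some $v\neq z$. Then $\langle Tz-Tv,z-v\rangle<0$ and $\langle Tz,z-v\rangle<0$. Thus $T$ is not monotone, and the solution $v$ is not a Minty point of any radius.

The weaker assumption also calls for a different algorithm.

**Example 3.2** Let $K=[-1,1]$, $r=1$, $g=I$ and $Tu=\operatorname{sign}(u)\sqrt{|u|}$. Then $0$ is a $1$-Minty point. For any $\rho>0$, the pairs $u=\pm\min\{1,\rho^2/4\}$, $w=-u$ satisfy (3). Hence the method of [1] has a divergent sequence for every $\rho$.

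Minty's lemma remains valid on prox-regular sets.

**Lemma 3.1** *If $T\circ g^{-1}$ is continuous, then every $s$-Minty point $u^*$ solves (2).*

*Proof* Put $S=T\circ g^{-1}$, $p^*=g(u^*)$ and $z=Sp^*$. For small $\lambda>0$, let $p_\lambda=P_K(p^*-\lambda z)$. From $\|p_\lambda-p^*+\lambda z\|\le\lambda\|z\|$ and (5), we get
$$\|p_\lambda-p^*\|^2\le-2\lambda\langle z,p_\lambda-p^*\rangle\le2\lambda\langle Sp_\lambda-z,p_\lambda-p^*\rangle .$$
The first inequality shows that $p_\lambda\to p^*$ as $\lambda\downarrow0$. The second then gives $\|p_\lambda-p^*\|/\lambda\le2\|Sp_\lambda-z\|\to0$. Hence the vectors
$$\xi_\lambda=-z-(p_\lambda-p^*)/\lambda\in N(p_\lambda)$$
converge to $-z$. Passing to the limit in (1), written for $p_\lambda$ and $\xi_\lambda$, we obtain (2) at $u^*$. □

## 4 Main Results

The method maintains a ball $B(x_n,R_n)$ that contains $g(u^*)$. The predictor projects its center onto $K$. The corrector uses the value of $T$ at the predicted point to shrink the ball. A set $J$ specifies which old balls are kept.

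**Algorithm 4.1** Choose $s\in\,]0,r]$, $u_0\in K$ and $J\subseteq\{1,2,\dots\}$.

*Initialization.* If $Tu_0=0$, stop. Otherwise put
$$x_1=g(u_0)-s\frac{Tu_0}{\|Tu_0\|},\qquad R_1=s.$$
If $d_K(x_1)=r$, stop. Otherwise perform the following two steps for $n=1,2,\dots$.

*Predictor.* Put $p_n=P_K(x_n)$ and $u_n=g^{-1}(p_n)$. If $R_n=0$ or $Tu_n=0$, stop. Let $\nu_n=(x_n-p_n)/\|x_n-p_n\|$, with $\nu_n=0$ if $x_n\in K$. Put
$$e_n=\frac{Tu_n}{\|Tu_n\|},\qquad\gamma_n=\max\{0,-\langle e_n,\nu_n\rangle\},\qquad t_n=e_n+\gamma_n\nu_n .$$
If $t_n=0$, stop.

*Corrector.* Put
$$\kappa_n=\frac1s-\frac{\gamma_n}r,\qquad L_n=\frac{\|t_n\|}{\kappa_n},\qquad c_n=p_n-\frac{t_n}{\kappa_n},$$
and define
$$q_n(y)=\|y-c_n\|^2-L_n^2,\qquad b_n(y)=\|y-x_n\|^2-R_n^2,$$
$$Q_n=\max\big\{q_n,\ b_n,\ b_j\ (j\in J,\ j<n)\big\}.$$
Let $x_{n+1}$ minimize $Q_n$ over $\mathcal H$, and put $R_{n+1}=\sqrt{-Q_n(x_{n+1})}$.

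Each iteration uses one projection and one value of $T$. The corrector does not involve $K$, and its dual is a convex quadratic program on a simplex with one variable for each function in the maximum. If $J$ consists of the powers of two, there are at most $3+\log_2n$ variables. Any sparser infinite set $J$ serves equally well below.

The definitions give
$$\gamma_n\nu_n\in N(p_n),\qquad\langle t_n,\nu_n\rangle\ge0,\qquad\operatorname{res}(u_n)\le\|t_n\|=\sqrt{1-\gamma_n^2}.\tag{7}$$
In particular, whenever the corrector is reached, we have $\gamma_n<1$, $\kappa_n>0$ and $L_n=\ell(\gamma_n)$, where
$$\ell(\gamma):=\frac{\sqrt{1-\gamma^2}}{1/s-\gamma/r},\qquad0\le\gamma<1 .$$
The derivative of $\ell$ has the sign of $s/r-\gamma$. If $s<r$, its maximum is therefore $\ell(s/r)=rs/\sqrt{r^2-s^2}$. Since $\kappa_n\ge(1-\gamma_n)/s$, we also have
$$\frac1{L_n}\ge\frac{\|t_n\|}{s(1+\gamma_n)}\ge\frac{\|t_n\|}{2s}.\tag{8}$$

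The basic estimates require no continuity.

**Lemma 4.1** *Let $u^*$ be an $s$-Minty point with $0<s\le r$, and put $p^*=g(u^*)$. Then Algorithm 4.1 is well defined. Unless it stops during the initialization, the following hold for all iterates that it generates:*

(a) *$p^*\in B(x_n,R_n)$ and $d_K(x_n)<r$;*

(b) *$R_{n+1}^{-2}\ge R_n^{-2}+\frac14L_n^{-2}$;*

(c) *$\|x_n-x_j\|^2\le R_j^2-R_n^2$ for $j\in J$ with $j<n$;*

(d) *$\|p_n-p^*\|^{-2}\ge R_n^{-2}-\frac12r^{-2}$.*

*Consequently,*
$$\frac1{\|g(u_n)-g(u^*)\|^2}\ge\frac1{2s^2}+\sum_{k=1}^{n-1}\frac1{4L_k^2}.\tag{9}$$

*Proof* Inequality (5) at $u_0$ says that $p^*\in B(x_1,R_1)$. Thus $d_K(x_1)\le r$, and equality is excluded by the stopping test. This is (a) for $n=1$.

Assume that (a) holds up to the index $n$ and that the corrector is reached. Put $D=\|p_n-p^*\|$. By (5) and (1),
$$\langle e_n,p^*-p_n\rangle\le-\frac{D^2}{2s},\qquad\langle\gamma_n\nu_n,p^*-p_n\rangle\le\frac{\gamma_nD^2}{2r}.$$
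Adding these gives $\langle t_n,p^*-p_n\rangle\le-\kappa_nD^2/2$. Now
$$q_n(y)=\|y-p_n\|^2+\frac2{\kappa_n}\langle t_n,y-p_n\rangle ,$$
so $q_n(p^*)\le0$. By (7), the same formula gives $q_n(x_n)\ge0$, that is,
$$\|x_n-c_n\|\ge L_n.\tag{10}$$

The function $Q_n-\|\cdot\|^2$ is a maximum of finitely many continuous affine functions. Hence $Q_n$ has a unique minimizer $x_{n+1}$, and
$$Q_n(y)\ge Q_n(x_{n+1})+\|y-x_{n+1}\|^2,\qquad y\in\mathcal H.$$
Since $Q_n(p^*)\le0$, the number $R_{n+1}$ is well defined and $p^*\in B(x_{n+1},R_{n+1})$.

Write $R=R_n$ and $L=L_n$. For $\lambda\in[0,1]$ and $y\in\mathcal H$, inequality (10) yields
$$\begin{aligned}Q_n(y)&\ge(1-\lambda)b_n(y)+\lambda q_n(y)\\&\ge\lambda(1-\lambda)\|x_n-c_n\|^2-(1-\lambda)R^2-\lambda L^2\\&\ge-(1-\lambda)R^2-\lambda^2L^2 .\end{aligned}$$
With $\lambda=R^2/(R^2+2L^2)$, we obtain
$$R_{n+1}^2\le\frac{R^2L^2(4L^2+3R^2)}{(R^2+2L^2)^2}\le\frac{4R^2L^2}{4L^2+R^2},$$
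because $(4L^2+3R^2)(4L^2+R^2)\le4(R^2+2L^2)^2$. This proves (b). It also gives $d_K(x_{n+1})\le R_{n+1}<R_1\le r$, which completes the induction for (a).

For $j\in J$ with $j\le n$, we have $b_j(x_{n+1})\le Q_n(x_{n+1})=-R_{n+1}^2$. This proves (c).

To prove (d), put $d=\|x_n-p_n\|<r$ and assume $D>0$. By (a) and (1),
$$R_n^2\ge\|x_n-p^*\|^2\ge d^2+\Big(1-\frac dr\Big)D^2 .$$
As $R_n\le r$, this implies $D^2\le r(r+d)<2r^2$. Minimizing the right-hand side over $d$ gives $R_n^2\ge D^2-D^4/(4r^2)$. Therefore
$$\frac1{R_n^2}\le\frac1{D^2}+\frac1{4r^2-D^2}\le\frac1{D^2}+\frac1{2r^2}.$$
Finally, (9) follows from (b), (d) and $R_1=s\le r$. □

We can now prove the main theorem.

**Theorem 4.1** *Let $\mathcal H$ be any real Hilbert space, let $T:K\to\mathcal H$ be continuous, and let $g:K\to K$ be a homeomorphism. Suppose that an $s$-Minty point $u^*$ exists with $0<s\le r$, and let $u_0\in K$ be arbitrary. If Algorithm 4.1 stops, then its last iterate solves (2). Otherwise, the following hold.*

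(a) *If $J$ is infinite, then $\{u_n\}$ converges strongly to a solution of (2).*

(b) *For every $J$ and every $n\ge1$,*
$$\|g(u_n)-g(u^*)\|^2\sum_{k=1}^{n-1}\operatorname{res}(u_k)^2\le16s^2 .$$

(c) *If $s<r$, then for every $J$, including $J=\emptyset$, the sequence $\{u_n\}$ converges strongly to the solution $u^*$, and*
$$\|g(u_n)-g(u^*)\|\le\frac{2rs}{\sqrt{(r^2-s^2)\,n}},\qquad n\ge1.$$

*Proof* We first check the stopping tests. A zero of $T$ is a solution. If $d_K(x_1)=r$, then $s=r$ and $g(u_0)\in P_K(x_1)$, so $-Tu_0\in N(g(u_0))$. If $t_n=0$, then $-e_n\in N(p_n)$. If $R_n=0$, then $x_n=p_n=g(u^*)$, and Lemma 3.1 applies.

Suppose now that the algorithm does not stop. Part (b) follows from (7), (8) and (9). If $s<r$, then $L_k^{-2}\ge s^{-2}-r^{-2}$. The right-hand side of (9) is then at least $n(s^{-2}-r^{-2})/4$. Together with Lemma 3.1 and the continuity of $g^{-1}$, this proves (c).

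For (a), note that $R_n$ decreases to a limit $R_\infty<r$. If $R_\infty=0$, then Lemma 4.1(d) gives $u_n\to u^*$, and $u^*$ is a solution.

Let $R_\infty>0$. By Lemma 4.1(b), $\sum_nL_n^{-2}<\infty$, so $t_n\to0$ by (8). For $j\in J$ and $m,n>j$, Lemma 4.1(c) gives
$$\|x_m-x_n\|\le2\sqrt{R_j^2-R_\infty^2}.$$
Since $J$ is infinite, the right-hand side can be made arbitrarily small. Thus $\{x_n\}$ is a Cauchy sequence. Its limit $\hat x$ satisfies $d_K(\hat x)\le R_\infty<r$. By Proposition 2.1, $p_n\to P_K(\hat x)$, and hence
$$u_n\to\hat u:=g^{-1}(P_K(\hat x)).$$
For $v\in K$, inequality (1) applied to $\gamma_n\nu_n=t_n-e_n$ gives
$$\langle e_n,g(v)-p_n\rangle+\frac1{2r}\|g(v)-p_n\|^2\ge\langle t_n,g(v)-p_n\rangle .$$
Multiply by $\|Tu_n\|$ and let $n\to\infty$. Since $Tu_n\to T\hat u$ and $t_n\to0$, the point $\hat u$ solves (2). □

**Remark 4.1** Condition (5) forces $\|g(u)-g(u^*)\|\le2s$ wherever $Tu\ne0$. The hypotheses of [1] impose a similar restriction, as the proof of Proposition 3.1 shows. It can be avoided by localization.

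Suppose that a ball $B(x_1,R_1)$ containing $g(u^*)$ is known, with $0<R_1<r$, and use it in place of the initialization. Lemma 4.1(d) at index $n$ does not use (5) at $u_n$, and it gives $\|p_n-g(u^*)\|\le\sqrt2R_1$. The proof of Lemma 3.1 is local as well. Hence Theorem 4.1(a) remains true if (5) is assumed only for $\|g(u)-g(u^*)\|\le\sqrt2R_1$.

We turn to optimality, and take $g=I$ from here on. Let $\mathcal P(r,s)$ be the class of problems (2) in $\mathcal H$ in which $K$ is uniformly $r$-prox-regular and $T$ is continuous and has an $s$-Minty point.

A *method* is any deterministic procedure that knows $K$, $r$ and $s$, evaluates $T$ at adaptively chosen points of $K$, and returns a point of $K$. All other computations are free.

For $\varepsilon>0$ and $\delta\in[0,1]$, call $u\in K$ an *$(\varepsilon,\delta)$-solution* if it lies within distance $\varepsilon$ of a solution or if $\operatorname{res}(u)<\delta$. For $\delta=0$, only the distance counts. Let $\mathcal N(\varepsilon,\delta)$ be the least number of evaluations with which some method returns an $(\varepsilon,\delta)$-solution for every problem in $\mathcal P(r,s)$.

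The following lemma provides the hard problems.

**Lemma 4.2** *Let $\dim\mathcal H=\infty$, $r=1$, $0<s\le1$, $0\le\gamma<1$ and $L=\ell(\gamma)$. Choose $\omega\in\,]0,\pi/4[$ such that*
$$\cos2\omega\ge\frac1{1+L^2},\qquad\sin\omega<s.$$
*Put $\sigma_0=\sin\omega$ and define*
$$h_k=\sqrt{1-\sigma_k^2},\qquad a_k=\frac{\sigma_k^2}{2Lh_k},\qquad\sigma_{k+1}=\sqrt{\sigma_k^2-a_k^2}.$$
*Then $\sigma_k>0$ and $k\sigma_k^2\to4L^2$. Moreover, for every method using at most $m$ evaluations, there is a problem in $\mathcal P(1,s)$, with Lipschitz $T$ and a unique solution $u^*$, on which the returned point $v$ satisfies*
$$\|v-u^*\|\ge\sigma_{m+1},\qquad\operatorname{res}(v)\ge\sqrt{1-\gamma^2}.$$

*Proof* The choice of $\omega$ gives $\tan^2\omega\le L^2/(2+L^2)\le L^2$. By induction, $a_k/\sigma_k\le\tan\omega/(2L)\le1/2$, so the numbers $\sigma_k$ are positive and decreasing. Since $\sum_ka_k^2\le1$ and $a_k\ge\sigma_k^2/(2L)$, they tend to zero. Hence $h_k\to1$, $\sigma_{k+1}/\sigma_k\to1$, and
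$$\frac1{\sigma_{k+1}^2}-\frac1{\sigma_k^2}=\frac{\sigma_k^2}{4L^2h_k^2\sigma_{k+1}^2}\longrightarrow\frac1{4L^2}.$$
This proves that $k\sigma_k^2\to4L^2$.

*The set.* Fix a unit vector $e$, and put
$$C=\{y:\langle y,e\rangle\ge\|y\|\cos\omega\},\qquad K=\{u\in C:\|u\|=1\}.$$
The set $C$ is a convex cone, and $\operatorname{diam}K\le2\sin\omega<2s$. For $u\in K$ and $y\in C$, the curve $(u+\lambda y)/\|u+\lambda y\|$, $\lambda\ge0$, lies in $K$ and has initial velocity $y-\langle u,y\rangle u$. By Lemma 2.1,
$$\langle\xi,y-\langle u,y\rangle u\rangle\le0,\qquad\xi\in N(u),\ y\in C.\tag{11}$$
For $y\in K$, this gives
$$\langle\xi,y-u\rangle\le(\langle u,y\rangle-1)\langle\xi,u\rangle\le\tfrac12\|\xi\|\,\|y-u\|^2.$$
So $K$ is uniformly $1$-prox-regular.

*The answers.* Treat the returned point as one more query. Discarding repetitions and adding queries if necessary, we may assume that the queries are distinct points $v_0,\dots,v_m$.

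Put $y_0=(\cos\omega)e$. When $v_k$ is queried, choose a unit vector $f_k$ orthogonal to $e,v_0,\dots,v_k,f_0,\dots,f_{k-1}$, and put
$$y_{k+1}=y_k+a_kf_k,\qquad\theta_k=\langle v_k,y_k\rangle=\langle v_k,y_{k+1}\rangle,\qquad w_k=y_{k+1}-\theta_kv_k .$$
By induction, $\|y_k\|=h_k<1$ and $\langle y_k,e\rangle=\cos\omega$, so $y_k\in C$. The components of $v_k$ and $y_k$ orthogonal to $e$ have norms at most $\sin\omega$. Therefore
$$\frac1{1+L^2}\le\cos2\omega\le\theta_k\le h_k.$$
The function $\theta\mapsto\theta^2+(1-\theta)^2/L^2$ increases for $\theta\ge1/(1+L^2)$, and $1-h_k=\sigma_k^2/(1+h_k)<La_k$. It follows that
$$\theta_k^2+\frac{(1-\theta_k)^2}{L^2}<h_k^2+a_k^2=h_{k+1}^2 .$$
Since $w_k\perp v_k$ and $\|w_k\|^2=h_{k+1}^2-\theta_k^2$, this says that
$$\|w_k\|>\frac{1-\theta_k}L.\tag{12}$$
Answer the query with the unit vector
$$z_k=\gamma v_k-\sqrt{1-\gamma^2}\,\frac{w_k}{\|w_k\|}.$$
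For $\xi\in N(v_k)$, inequality (11) gives $\langle\xi,w_k\rangle\le0$. Hence
$$\|z_k+\xi\|\ge\Big\langle z_k+\xi,-\frac{w_k}{\|w_k\|}\Big\rangle\ge\sqrt{1-\gamma^2}.\tag{13}$$

*The operator.* Choose a unit vector $f$ orthogonal to $e$ and to all $v_k$ and $f_k$, and put
$$u^*=y_{m+1}+\sigma_{m+1}f.$$
Then $u^*\in K$ and $\|v_k-u^*\|\ge\sigma_{m+1}$ for all $k$. The vector $u^*-y_{k+1}$ is orthogonal to $v_k$ and $w_k$. Thus $\|v_k-u^*\|^2=2(1-\theta_k)$, and by (12) and the definition of $L$,
$$\begin{aligned}\langle z_k,v_k-u^*\rangle&=\gamma(1-\theta_k)+\sqrt{1-\gamma^2}\,\|w_k\|\\&>\Big(\gamma+\frac{\sqrt{1-\gamma^2}}L\Big)(1-\theta_k)=\frac{\|v_k-u^*\|^2}{2s}.\end{aligned}$$

Define
$$G(u,z)=\langle z,u-u^*\rangle-\frac{\|z\|}{2s}\|u-u^*\|^2 .$$
This function is continuous, and it is concave in $z$. We have just shown that $G(v_k,z_k)>0$. Also, $G(u,u-u^*)>0$ for $u\in K\setminus\{u^*\}$, because $\operatorname{diam}K<2s$.

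Take $\eta>0$ so small that the balls $B(v_k,\eta)$ are pairwise disjoint and $G(\cdot,z_k)>0$ on $B(v_k,\eta)$. These balls do not contain $u^*$. With $\chi_k(u)=\max\{0,1-\|u-v_k\|/\eta\}$, put
$$Tu=\sum_{k=0}^m\chi_k(u)z_k+\Big(1-\sum_{k=0}^m\chi_k(u)\Big)(u-u^*).$$
Then $T$ is Lipschitz, $Tv_k=z_k$ and $Tu^*=0$. By concavity, $G(u,Tu)>0$ for all $u\in K\setminus\{u^*\}$. Thus $u^*$ is an $s$-Minty point and a solution. Since $s\le1$, every $u\ne u^*$ violates (2) at the test point $u^*$, so the solution is unique.

On this problem the method receives exactly the answers constructed above. The residual bound is (13). □

**Theorem 4.2** *Let $\dim\mathcal H=\infty$, $g=I$, $0<s\le r$ and $\delta\in[0,1]$.*

(a) *Suppose that $s<r$ or $\delta>0$, and put $\Lambda=\ell\big(\min\{s/r,\sqrt{1-\delta^2}\}\big)$. Algorithm 4.1, with any $J$, finds an $(\varepsilon,\delta)$-solution of every problem in $\mathcal P(r,s)$ with at most $\lceil4\Lambda^2/\varepsilon^2\rceil+1$ evaluations, and*
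$$\lim_{\varepsilon\downarrow0}\varepsilon^2\mathcal N(\varepsilon,\delta)=4\Lambda^2 .$$
*In particular, as $\varepsilon\downarrow0$,*
$$\mathcal N(\varepsilon,0)\sim\frac{4r^2s^2}{(r^2-s^2)\varepsilon^2}\quad(s<r),\qquad\mathcal N(\varepsilon,\delta)\sim\frac{4r^2\big(1+\sqrt{1-\delta^2}\big)^2}{\delta^2\varepsilon^2}\quad(s=r,\ \delta>0).$$

(b) *If $s=r$, then $\mathcal N(\varepsilon,0)=\infty$ for all $\varepsilon<r/2$.*

*Proof* (a) Let $m=\lceil4\Lambda^2/\varepsilon^2\rceil$, and run Algorithm 4.1 with evaluations at $u_0,\dots,u_m$. If it stops, it has found a solution. If $\|t_k\|<\delta$ for some $1\le k\le m$, return $u_k$, which is an $(\varepsilon,\delta)$-solution by (7).

Otherwise, $\gamma_k\le\sqrt{1-\delta^2}$ for $1\le k\le m$. The shape of $\ell$ then gives $L_k\le\Lambda$, and (9) yields
$$\|u_{m+1}-u^*\|^2\le4\Lambda^2/m\le\varepsilon^2.$$
Since $u^*$ is a solution by Lemma 3.1, we may return $u_{m+1}$.

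For the lower bound, rescale so that $r=1$, and apply Lemma 4.2 with $\gamma=\min\{s,\sqrt{1-\delta^2}\}$. Then $L=\Lambda$ and $\sqrt{1-\gamma^2}\ge\delta$. A method that always succeeds with $m=\mathcal N(\varepsilon,\delta)$ evaluations must therefore have $\sigma_{m+1}\le\varepsilon$. Consequently $m\to\infty$ as $\varepsilon\downarrow0$, and
$$\varepsilon^2(m+1)\ge(m+1)\sigma_{m+1}^2\longrightarrow4\Lambda^2 .$$

(b) Let $r=s=1$. Then $L=\ell(\gamma)\ge1$, so $\omega=\pi/6$ is admissible in Lemma 4.2 for every $\gamma$. We have $a_k\le1/L$, whence $\sigma_{m+1}^2\ge\frac14-(m+1)/L^2$. As $\gamma\uparrow1$, the number $L$ tends to infinity. For any fixed $m$ and $\varepsilon<1/2$, we can thus arrange that $\sigma_{m+1}>\varepsilon$. □

Part (b) explains why Theorem 4.1(a) comes without a rate for the distance when $s=r$. Our last result shows that the radius cannot be increased beyond $r$.

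**Theorem 4.3** *Let $s>r$ and $g=I$. There is a number $\delta_0>0$, depending only on $s/r$, such that the following hold for all $\varepsilon<r$ and $0\le\delta\le\delta_0$.*

(a) *If $\dim\mathcal H=\infty$, then $\mathcal N(\varepsilon,\delta)=\infty$.*

(b) *If $\dim\mathcal H=d$ is even, then $\mathcal N(\varepsilon,\delta)\ge e^{d/8}-1$.*

(c) *If $\mathcal H$ is nonseparable, then for every deterministic method that generates an infinite sequence in $K$ there is a problem in $\mathcal P(r,s)$ on which the whole sequence stays at distance at least $r$ from the unique solution.*

*In each case, it suffices to consider Lipschitz operators on a sphere.*

*Proof* Rescale so that $r=1$, and let $K$ be the unit sphere. Choose $\eta>0$ with $1-2\eta\ge\sqrt{1+\eta^2}/s$, and put $\delta_0=\eta/\sqrt{1+\eta^2}$. By pairing the vectors of an orthonormal basis, we obtain a linear isometry $A$ with $\langle Au,u\rangle=0$ for all $u$. For $a\in K$, define the Lipschitz operator
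$$T_au=u+\eta\min\{1,\|u-a\|\}Au .$$
Then $\|T_au\|\le\sqrt{1+\eta^2}$ and
$$\langle T_au,u-a\rangle\ge\Big(\frac12-\eta\Big)\|u-a\|^2\ge\frac{\|T_au\|}{2s}\|u-a\|^2 .$$
So $a$ is an $s$-Minty point. Since $N(u)=\mathbb Ru$, it is the only solution. If $\langle u,a\rangle\le1/2$, then $\|u-a\|\ge1$, $T_au=u+\eta Au$ and $\operatorname{res}(u)=\delta_0$.

Run the method with the answers $u\mapsto u+\eta Au$, and let $V$ be the set of all points that it queries or returns. Suppose that some $a\in K$ satisfies $\langle v,a\rangle\le1/2$ for all $v\in V$. Then the run on $T_a$ is identical. Every point of $V$ has distance at least $1$ from the solution and has residual $\delta_0$.

In case (a) the set $V$ is finite, and in case (c) it is countable. In both cases we can take $a\perp V$.

In case (b), each cap $\{a\in K:\langle v,a\rangle>1/2\}$ has normalized surface measure at most $e^{-d/8}$ [18, Lemma 2.2]. A method with $m$ evaluations gives at most $m+1$ such caps, and they do not cover $K$ if $m+1<e^{d/8}$. □

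## 5 Summary and Conclusion

For continuous $T$ and a homeomorphism $g$, the existence of a Minty point of radius $s\le r$ is enough to solve the GRNVI by a strongly convergent predictor–corrector method in any real Hilbert space. This removes the finite dimensionality, the monotonicity and the iterate-dependent constant from the convergence theorem of [1]. The price is a different algorithm, whose corrector is a small quadratic program.

For $g=I$ and deterministic methods in infinite dimensions, there are three regimes. If $s<r$, the optimal number of evaluations needed to come within distance $\varepsilon$ of a solution is asymptotic to $4r^2s^2/((r^2-s^2)\varepsilon^2)$. If $s=r$, strong convergence persists without a uniform rate for the distance, and the method is asymptotically optimal for the combined distance and residual criterion. If $s>r$, no finite number of evaluations guarantees a small distance or a small residual.
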